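\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\lin}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{Padded Local SGD without Smoothness:\\
Linear Speedup in $K^{1/4}\sqrt{T}$ Rounds when\\
Noise of a Known, Fixed Distribution Dominates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On smooth strongly convex problems, $K$ workers running local SGD for $T$ steps are $K$ times faster than one worker, even if they communicate only about $\sqrt{KT}$ times. On non-smooth convex problems in high dimension, a variance bound allows no such result: up to logarithms, every method needs a number of rounds linear in $T$.

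We show that the obstacle is the dependence of the noise \emph{distribution} on the iterate. Let the objective be convex and $G$-Lipschitz on $\R^d$. Let the gradient noise at every point be within Wasserstein distance $\omega$ of one distribution, which has variance $\sigma^2$ and can be sampled. We give a variant of local SGD, with outer momentum and injected noise, that attains linear speedup for all $K\le\sigma^2/(G+\omega)^2$ in $O(K^{1/4}\sqrt T)$ rounds. The bound is independent of the dimension, and the noise may be anisotropic and heavy tailed. For $\omega\le\sigma\le G\sqrt{KT}$ and at least $\sqrt{\sigma T/G}$ rounds, we determine the high-dimensional minimax error up to a logarithmic factor. We also prove weaker bounds for noise of unknown distribution, and for noise that is only dominated by a known distribution.
\end{abstract}

\section{Introduction}

The stochastic subgradient method minimizes a convex function $f\colon\R^d\to\R$ by the steps
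\begin{equation}
x_{t+1}=x_t-\gamma g_t,\qquad \E[g_t\mid x_t]\in\partial f(x_t).
\end{equation}
If $f$ is $G$-Lipschitz, the variance of $g_t$ is $\sigma^2$, and a minimizer lies within distance $B$ of $x_0$, then $T$ steps give error $O((G+\sigma)B/\sqrt T)$. When $\sigma\gg G$, most of this work goes into averaging out noise. One then hopes that $K$ workers with $T$ gradients each reach error $O(\sigma B/\sqrt{KT})$. This is called \emph{linear speedup}.

Mini-batch SGD with $R$ rounds of communication has error
\begin{equation}\label{eq:mb}
O\Bigl(\frac{GB}{\sqrt R}+\frac{\sigma B}{\sqrt{KT}}\Bigr).
\end{equation}
For linear speedup this requires $R\gtrsim G^2KT/\sigma^2$, a fixed fraction of all steps. In \emph{local SGD} each worker instead takes many steps on its own between rounds. Stich~\cite{stich} asked how often the workers must then communicate, and proved that order $\sqrt{KT}$ rounds suffice on smooth strongly convex functions.

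Smoothness is what makes the distance between the workers a second-order error in that proof. Without it, and with only a variance bound on the noise, the conclusion is false. In high dimension no method does much better than the better of mini-batch SGD and a single worker (Theorem~\ref{thm:lower}(a)). Woodworth et al.~\cite{wbss} proved this dichotomy for smooth problems and asked which further assumptions let a local method beat both baselines.

We give such an assumption for general Lipschitz convex functions, and it concerns only the distribution of the noise. Any part of the noise whose distribution is the same at all points can be turned into a fixed smoothing of the objective. The workers can then average it out while communicating rarely.

\subsection{Contributions}

Throughout, $f\colon\R^d\to\R$ is convex and $G$-Lipschitz, and $\nabla f$ is a fixed measurable choice of subgradients. A minimizer $x^\star$ satisfies $\norm{x_0-x^\star}\le B$, and $f^\star=f(x^\star)$.

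We use the intermittent communication model~\cite{graph,wbss}. In each of $R$ rounds, each of $K$ workers makes at most $H$ sequential oracle calls, and $T=HR$. A query may depend on a shared random seed, on all replies from earlier rounds, and on the worker's own replies in the current round. Each call uses fresh randomness.

\begin{assumption}\label{ass:noise}
There is a distribution $\D$ on $\R^d$, with mean zero and second moment at most $\sigma^2$, such that a call at any point $x$ returns
\begin{equation}
g=\nabla f(x)+\xi+w,\qquad \xi\sim\D,\qquad \E w=0,\qquad \E\norm{w}^2\le\omega^2 .
\end{equation}
The joint law of $(\xi,w)$ is otherwise arbitrary and may depend on $x$. Only $g$ is observed.
\end{assumption}

Equivalently, the oracle is unbiased and the law of its noise is within $2$-Wasserstein distance $\omega$ of $\D$. Every unbiased oracle of bounded variance qualifies, with $\D$ the point mass at zero and $\omega^2$ the variance bound. Purely additive noise has $\omega=0$.

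If the workers can sample from $\D$, we obtain a point $\hat x$ with
\begin{equation}\label{eq:result}
\E f(\hat x)-f^\star=O\Bigl(\frac{\sigma B}{\sqrt{KT}}+\frac{(G+\omega)B}{\sqrt T}
+\frac{G^{2/3}\sigma^{1/3}B}{T^{1/6}R^{2/3}}\Bigr).
\end{equation}
Here and below, $O(\cdot)$ hides only absolute constants. Table~\ref{tab:rounds} compares the resulting number of rounds with earlier work. To our knowledge, \eqref{eq:result} is the first dimension-free bound that improves polynomially on both baselines for Lipschitz convex functions under additive noise of arbitrary distribution.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
method & noise & rounds\\
\midrule
mini-batch SGD & bounded variance & $D^2$\\
randomized smoothing~\cite{dbw} & bounded variance & $d^{1/4}D$\\
any method, $d$ large, $K\gg\log(KT)$ & bounded variance & at least $D^2/\log(KT)$\\
\midrule
Corollary~\ref{cor:rate} & Assumption~\ref{ass:noise}, $\D$ known & $K^{1/4}D$\\
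Theorem~\ref{thm:unknown} & Assumption~\ref{ass:noise}, $\D$ unknown & $K^{1/4}D+D^2/\sqrt K$\\
Theorem~\ref{thm:dom} & dominated by a known $\D$ & $K^{1/2}D$\\
\bottomrule
\end{tabular}
\caption{Rounds for error $O(\epsilon)$, where $\epsilon=\sigma B/\sqrt{KT}$ and $D=GB/\epsilon\ge1$, up to constants. We assume $K\le\sigma^2/G^2$, and also $K\le\sigma^2/\omega^2$ in the two rows that use Assumption~\ref{ass:noise}.}
\label{tab:rounds}
\end{table}

We complement~\eqref{eq:result} with lower bounds in high dimension. They identify, up to a logarithm, when the term $GB/\sqrt R$ in~\eqref{eq:mb} can be beaten. They also give the minimax error when $\omega\le\sigma\le G\sqrt{KT}$ and $R\ge\sqrt{\sigma T/G}$. For fewer rounds we do not know whether the last term of~\eqref{eq:result} is optimal.

\subsection{Related Work}

The analysis of~\cite{stich} was sharpened in~\cite{kmr,better}. Accelerated local methods appear in~\cite{fedac}. Nesterov momentum on the averaged updates is used in~\cite{diloco} and analyzed in~\cite{outer}. Recent work studies local variance reduction~\cite{mixvr} and minimax rates under interpolation~\cite{interp}. This line of work concerns smooth objectives.

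For non-smooth functions, randomized smoothing~\cite{dbw} and ball acceleration~\cite{bjlls,resque} reduce the number of rounds to $d^{1/4}D$ and about $d^{1/3}D^{2/3}$. Their queries within a round are not adaptive, and any method of this kind needs order $D^2$ rounds in high dimension~\cite{nem,graph}. Communication sliding~\cite{llz} needs only $O(1/\epsilon)$ rounds, but its bound on the work per worker shows no speedup over a single worker.

Several of our tools are borrowed. The virtual sequence comes from perturbed iterate analysis~\cite{mania,stich}. That gradient noise acts as a convolution after a change of variables was observed in~\cite{kly,orvieto}. The outer loop is an accelerated inexact proximal method~\cite{ms}, whose errors accumulate as described in~\cite{dgn}. We handle the local steps by a regret identity, as in~\cite{outer}. Lemma~\ref{lem:dilute} is a simple case of the maximal correlation bound for partial sums~\cite{dks}. The new ingredient is the padding of Section~\ref{sec:alg}, together with its analysis in Lemma~\ref{lem:dev}.

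\subsection{Outline}

Section~\ref{sec:alg} gives the algorithm and the main theorem, and Section~\ref{sec:proof} derives the theorem from four lemmas. Section~\ref{sec:lower} states the lower bounds. Section~\ref{sec:ext} treats unknown and dominated noise. The remaining proofs are in the appendix.

\section{Padded Local SGD}\label{sec:alg}

In each round of Algorithm~\ref{alg}, every worker takes $n$ steps with stepsize $\gamma$ and mini-batch size $b$, where $nb\le H$. Let $\D_b$ be the law of the mean of $b$ independent samples from $\D$. Before local step $i$, the worker shifts its query point by a \emph{padding}, which is a sum of $M-i$ independent samples from $\D_b$. Here $M\ge n$ is a parameter.

Each padding is independent of the run up to that step. Different workers may use independent paddings or share the same ones. With independent paddings, a worker sends two vectors and receives one vector per round.

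\begin{algorithm}[t]
\caption{\textsc{Padded Local SGD}}\label{alg}
\begin{algorithmic}[1]
\State $p_0\gets x_0$, \ $z_0\gets x_0$
\For{$t=1,\dots,R$}
  \State $x_t\gets\frac{t-1}{t+1}p_{t-1}+\frac{2}{t+1}z_{t-1}$
  \For{each worker $k$, in parallel}
    \State $y_0^k\gets x_t$
    \For{$i=0,\dots,n-1$}
      \State $S_i^k\gets$ sum of $M-i$ fresh samples from $\D_b$ \Comment{padding}
      \State $g_i^k\gets$ mean of $b$ oracle replies at $q_i^k=y_i^k-\gamma S_i^k$
      \State $y_{i+1}^k\gets y_i^k-\gamma g_i^k$
    \EndFor
  \EndFor
  \State $p_t\gets\frac1{Kn}\sum_{k}\sum_{i<n}y_i^k$, \qquad
         $z_t\gets z_{t-1}+\frac t8\bigl(\frac1K\sum_k y_n^k-x_t\bigr)$ \Comment{communication}
\EndFor
\State \Return $p_R$
\end{algorithmic}
\end{algorithm}

\subsection{Turning the noise into smoothing}

\paragraph{Momentum alone.}
Outer momentum lets the method travel far with short local steps. In exchange, it multiplies the error made in one round by $R$. Ordinary local steps make an error of order $\gamma\sigma^2/b$, whatever the value of $K$. After tuning $\gamma$, this gives back the rate of a single worker.

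\paragraph{The role of the padding.}
A worker's iterate is the sum of two parts: the accumulated subgradients, and the noise terms from its $i$ earlier steps. Suppose that the second part had the same law at every step and were independent of the first. The worker would then be running SGD on a fixed smoothed version of $f$, with gradients of size $G$. We would pay for the smoothing once, rather than $R$ times.

The padding supplies the first property exactly and the second approximately. It completes the $i$ real noise terms to $M$ terms, so the law never changes. It also makes the real terms a small fraction of an exchangeable sum, so they have little influence on the next subgradient.

\subsection{Convergence Result and Discussion}

\begin{theorem}\label{thm:main}
Let $f$ be convex and $G$-Lipschitz on $\R^d$, and let Assumption~\ref{ass:noise} hold. Run Algorithm~\ref{alg} with $M=n^2$ and any $\gamma>0$. Then for every point $x^\star$ with $\norm{x_0-x^\star}\le B$,
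\begin{equation}\label{eq:main}
\E f(p_R)-f(x^\star)\le\frac{8B^2}{\gamma nR^2}
+\gamma\Bigl[22R\Bigl(G^2+\frac{\omega^2}{b}\Bigr)+\frac{3R\sigma^2}{bK}+\frac{nG\sigma}{\sqrt b}\Bigr].
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:rate}
In the setting of Theorem~\ref{thm:main}, let $n^\star=(GR\sqrt H/\sigma)^{2/3}$. If $n^\star\ge1$, then Algorithm~\ref{alg} satisfies~\eqref{eq:result} with $n=\lfloor\min\{n^\star,H\}\rfloor$, $b=\lfloor H/n\rfloor$, and $\gamma$ minimizing~\eqref{eq:main}. If $n^\star<1$, then mini-batch SGD satisfies~\eqref{eq:result}.
\end{corollary}

\begin{proof}
For any integer $1\le n\le H$, the choice $b=\lfloor H/n\rfloor$ gives $nb\ge H/2$. The minimum of~\eqref{eq:main} over $\gamma$ is therefore
\begin{equation}\label{eq:freen}
O\Bigl(\frac{GB}{\sqrt{nR}}+\frac{\omega B}{\sqrt T}+\frac{\sigma B}{\sqrt{KT}}
+\frac{B\sqrt{G\sigma}}{R}\Bigl(\frac nH\Bigr)^{1/4}\Bigr).
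\end{equation}
At $n=n^\star$, the first and last terms both equal the last term of~\eqref{eq:result}. At $n=H$, the first term is $GB/\sqrt T$. The last term increases with $n$, so the first claim follows.

If $n^\star<1$, then $GB/\sqrt R\le GB/\sqrt{n^\star R}$, and we use~\eqref{eq:mb} with variance $(\sigma+\omega)^2$.
\end{proof}

\begin{remark}[Gaussian noise of unknown covariance]\label{rem:gauss}
Let $\omega=0$ and $\D=\mathcal N(0,\Sigma)$. If $g,g'$ are two replies at the same point, then $\sqrt{(M-i)/(2b)}\,(g-g')$ has exactly the law of the padding. So~\eqref{eq:result} holds without knowledge of $\Sigma$, using at most three times as many oracle calls.
\end{remark}

The bound~\eqref{eq:result} has the following consequences and limits.

\begin{description}
\item[Linear speedup.]
If $K\le\sigma^2/(G+\omega)^2$ and $R\ge(G/\sigma)K^{3/4}\sqrt T$, then the first term dominates. In this range $G/\sigma\le K^{-1/2}$, so $R\ge K^{1/4}\sqrt T$ always suffices. For comparison, at $K=\sigma^2/G^2$ the bound~\eqref{eq:mb} requires order $T$ rounds.

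\item[Examples.]
Take stochastic subgradients with second moment at most $G^2$, as in~\cite{stich}, and add independent noise, for instance from a privacy mechanism. Then $\omega\le G$.

The noise need not be additive. In least absolute deviation regression with features $a\sim\mathcal N(0,\Sigma)$, the stochastic subgradient is $\pm a$, and we may take $G^2=\norm{\Sigma}$. The law of $\pm a$ has density at most $2$ with respect to $\D=\mathcal N(0,\Sigma)$. Talagrand's inequality $W_2^2(\cdot,\D)\le2\norm{\Sigma}\,\mathrm{KL}(\cdot\,\|\,\D)$~\cite{talagrand} gives $\omega^2\le2\norm\Sigma$, whereas $\sigma^2=\operatorname{tr}\Sigma$.

\item[Limits.]
We count oracle calls and rounds. A padding takes up to $n^2b$ samples from $\D$ in general, and one sample if $\D$ is Gaussian. The tuning uses $G$, $B$, $\sigma$ and $\omega$. If $f$ is also $L$-smooth with $L\le G^2/\epsilon$, our bound on the rounds needed for error $\epsilon$ does not improve on accelerated mini-batch SGD.
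\end{description}

\section{Proof Outline}\label{sec:proof}

The lemmas of this section are proved in Appendix~\ref{app:upper}. We write
\[
\beta=\gamma n,\qquad \Gamma^2=G^2+\omega^2/b .
\]

\paragraph{A virtual sequence.}
Fix a round $t$ and a worker, and drop the index $k$. Let $\E_t$ denote expectation given the run before round $t$. Under $\E_t$ all workers have the same law.

Write $g_i=h_i+\xi_i$, where $\xi_i$ is the mean of the $b$ terms $\xi$ in the mini-batch. The $\xi_i$ are independent with law $\D_b$. Given the past and $S_i$, the vector $h_i$ has mean $\nabla f(q_i)$ and second moment at most $\Gamma^2$. Define
\begin{equation}\label{eq:virtual}
\tilde y_i=x_t-\gamma\sum_{l<i}h_l,\qquad
\zeta_i=-\gamma\Bigl(\sum_{l<i}\xi_l+S_i\Bigr),\qquad\text{so that}\qquad
q_i=\tilde y_i+\zeta_i .
\end{equation}
No worker knows $\tilde y_i$. Every $\zeta_i$ has the law of $\zeta$, defined as $-\gamma$ times a sum of $M$ independent samples from $\D_b$. The function
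\begin{equation}
F(x)=\E f(x+\zeta)
\end{equation}
is convex and is the same in all steps and rounds. We also set
\[
m_i=\E_t\tilde y_i,\qquad V_i=\E_t\norm{\tilde y_i-m_i}^2,\qquad
\bar h=\frac1n\sum_{i<n}h_i,\qquad \Phi_t=\frac1n\sum_{i<n}\E_tf(q_i).
\]

\begin{lemma}\label{lem:round}
For every point $u$ determined before round $t$,
\begin{equation}\label{eq:round}
\Phi_t-F(u)\le\lin{\E_t\bar h,\,x_t-u}-\frac\beta2\E_t\norm{\bar h}^2+\frac{\gamma\Gamma^2}{2}.
\end{equation}
\end{lemma}

The error term in~\eqref{eq:round} does not contain $\sigma$. To link consecutive rounds, we must also bound $\Phi_t$ from below by a value of $F$. The difficulty is that $\tilde y_i$ and $\zeta_i$ are dependent.

\paragraph{Bounding the influence of the real noise.}
A function of a long sum depends only weakly on a few of its terms.

\begin{lemma}\label{lem:dilute}
Let $X_1,\dots,X_{n^2}$ be independent and identically distributed. Let $\Psi$ be a vector-valued function of their sum, with $\norm\Psi\le G$. Then for $i\le n$,
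\[
\E\bigl\lVert\E[\Psi\mid X_1,\dots,X_i]-\E\Psi\bigr\rVert^2\le G^2/n .
\]
\end{lemma}

\paragraph{Bounding the deviation.}
We apply Lemma~\ref{lem:dilute} to $\nabla f(m_i+\zeta_i)$, whose center $m_i$ is not random under $\E_t$. Monotonicity of the subdifferential then transfers the estimate to the actual query point.

\begin{lemma}\label{lem:dev}
If $M=n^2$, then for $0\le i<n$,
\[
V_i\le9\gamma^2\Gamma^2i\qquad\text{and}\qquad F(m_i)\le\E_tf(q_i)+3\gamma\Gamma^2 .
\]
\end{lemma}

\paragraph{The outer loop.}
The server sees the noise terms $\xi_i$ only after they have been averaged over the workers.

\begin{lemma}\label{lem:outer}
Suppose that in every round~\eqref{eq:round} holds, and that $F(m_i)\le\E_tf(q_i)+\delta$ and $V_i\le V$ for all $i<n$, where $\delta,V\ge0$. Then
\begin{equation}
\E f(p_R)-F(x^\star)\le\frac{8B^2}{\beta R^2}
+R\Bigl(\frac{\gamma\Gamma^2}2+\delta+\frac{2V}\beta+\frac{3\gamma\sigma^2}{bK}\Bigr).
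\end{equation}
For this lemma it suffices that the $\xi_i^k$ are martingale differences with second moments at most $\sigma^2/b$.
\end{lemma}

\paragraph{Proof of Theorem~\ref{thm:main}.}
By Lemmas~\ref{lem:round} and~\ref{lem:dev}, we may apply Lemma~\ref{lem:outer} with $\delta=3\gamma\Gamma^2$ and $V=9\gamma^2\Gamma^2n$. The coefficient of $R\gamma\Gamma^2$ is then $\frac12+3+18\le22$. Finally,
\[
F(x^\star)-f(x^\star)\le G\,\E\norm\zeta\le G\gamma\sigma\sqrt{M/b}=\gamma nG\sigma/\sqrt b .
\]
Adding the two estimates gives~\eqref{eq:main}.\hfill$\Box$

\section{Lower Bounds}\label{sec:lower}

The following bounds hold for all randomized methods in our model. A method may know $\D$, query any point, and send messages of any size.

\begin{theorem}\label{thm:lower}
Fix $G,B,\sigma,\omega,K,H,R$. Let $\ell=\lceil\log_2(8KR)\rceil$, and let $d$ be sufficiently large in terms of these parameters. For every method and each of the four quantities below, there are a convex $G$-Lipschitz function, with a minimizer within distance $B$ of $x_0$, and an oracle satisfying Assumption~\ref{ass:noise}, such that the expected error is at least that quantity.
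\begin{enumerate}
\item[(a)] $\dfrac{B}{4\sqrt{\ell R+1}}\min\Bigl\{G,\dfrac{\omega}{\sqrt H}\Bigr\}$. Here $\xi=0$.
\item[(b)] $\dfrac{GB}{4\sqrt{T+1}}$. Here there is no noise.
\item[(c)] $\dfrac B4\min\Bigl\{G,\dfrac{\sigma}{2\sqrt{KT}}\Bigr\}$. Here $w=0$ and $\D$ is Gaussian.
\item[(d)] $\dfrac{B}{4\sqrt{R+1}}\min\Bigl\{G,\dfrac{\sigma}{60(R+1)\sqrt H}\Bigr\}$. Here $w=0$ and $\D$ is Gaussian.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Parts (b) and (c) are classical~\cite{nem,graph,ny}. Part (a) is the non-smooth analogue of the bound in~\cite{wbss}, and it uses a rarely informative oracle as in~\cite{acdfsw,wbss}. With $\omega^2$ set to the variance bound, it gives the third row of Table~\ref{tab:rounds}.

\begin{corollary}\label{cor:minimax}
Let $\omega\le\sigma\le G\sqrt{KT}$ and $R\ge\sqrt{\sigma T/G}$. In sufficiently high dimension, the minimax error under Assumption~\ref{ass:noise} with known $\D$ is
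\[
\frac{\sigma B}{\sqrt{KT}}+\frac{GB}{\sqrt T}+\min\Bigl\{\frac{GB}{\sqrt R},\frac{\omega B}{\sqrt T}\Bigr\},
\]
up to a factor $O(\sqrt\ell)$.
\end{corollary}

\begin{proof}
The condition on $R$ makes the last term of~\eqref{eq:result} at most $GB/\sqrt T$. For the upper bound, use the better of~\eqref{eq:result} and~\eqref{eq:mb}. For the lower bound, use parts (a), (b) and (c).
\end{proof}

In this range, the choice between mini-batching and a single worker applies only to $\omega$, the state-dependent part of the noise.

\paragraph{When local steps help.}
Apart from the statistical term $\sigma B/\sqrt{KT}$, the bound~\eqref{eq:result} is a constant times
\[
\frac{GB}{\sqrt R}\Bigl[\frac1{\sqrt H}+\frac{\omega}{G\sqrt H}
+\Bigl(\frac{\sigma}{GR\sqrt H}\Bigr)^{1/3}\Bigr].
\]
It beats the mini-batch term $GB/\sqrt R$ when all three ratios are small. Conversely, suppose one of them is bounded below by a constant. Then part (b), (a) or (d), respectively, gives a lower bound of order $GB/\sqrt{\ell R}$ or larger. So state-independent noise can be about $R$ times larger than state-dependent noise before local steps stop helping.

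\section{Unknown and Dominated Noise}\label{sec:ext}

Both results of this section are proved in Appendix~\ref{app:ext}. If $\D$ is unknown and not Gaussian, the workers can pool oracle replies to produce the paddings.

\begin{theorem}\label{thm:unknown}
Let $f$ be convex and $G$-Lipschitz on $\R^d$, let Assumption~\ref{ass:noise} hold with $\omega\le\sigma$, and let $H,R\ge4$. There is a method that knows $G,B,\sigma,\omega$, but not $\D$, and whose expected error is at most the bound~\eqref{eq:result} plus
\[
O\Bigl(\frac{GB}{K^{1/4}\sqrt R}\Bigr).
\]
In each round, a worker sends at most three vectors and receives $O(\sqrt K)$ vectors.
\end{theorem}

This saves a factor of up to $\sqrt K$ in rounds over mini-batch SGD, although it need not reduce the total number of vectors received.

Closeness to $\D$ can also be replaced by a one-sided condition. Call the noise $\xi=g-\nabla f(x)$ \emph{dominated} by $\D$ if
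\begin{equation}\label{eq:dom}
\E\,\varphi(\xi)\le\E_{\xi'\sim\D}\,\varphi(\xi')
\qquad\text{for every $x$ and every convex }\varphi\colon\R^d\to\R .
\end{equation}
For example, centered Gaussian noise with any covariance $\Sigma(x)\preceq\Sigma$ is dominated by $\mathcal N(0,\Sigma)$.

\begin{theorem}\label{thm:dom}
Let $f$ be convex and $G$-Lipschitz on $\R^d$. Let the noise be dominated by a distribution $\D$ with mean zero and second moment at most $\sigma^2$. Then Algorithm~\ref{alg} with $b=1$, $n=H$, $M=T$ and a suitable $\gamma$ satisfies
\[
\E f(p_R)-f^\star=O\Bigl(\frac{\sigma B}{\sqrt{KT}}+\frac{GB}{\sqrt T}
+\frac{B\sqrt{G\sigma}}{T^{1/4}\sqrt R}\Bigr).
\]
\end{theorem}

For $K\le\sigma^2/G^2$, this gives linear speedup with $\sqrt{KT}$ rounds. That is the count obtained in~\cite{stich} under smoothness and strong convexity.

\section{Conclusion}

Suppose the gradient noise is large, and its distribution is close to a known one or dominated by it. Then local steps on Lipschitz convex functions reduce the number of rounds for linear speedup from order $T$ to order $\sqrt T$, for fixed $K$ and in every dimension. The method hides each worker's accumulated noise inside a perturbation whose law never changes.

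Two questions remain open. First, our lower bounds do not match the last term of~\eqref{eq:result}, so fewer than $\sqrt T$ rounds may suffice. Second, our argument does not improve on the minimax rate of~\cite{wbss} for the class of all smooth convex functions, and we do not know whether arbitrary additive noise allows an improvement there.

\appendix

\section{Deferred Proofs for Padded Local SGD}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
We have $\tilde y_i-u=q_i-(u+\zeta_i)$. The subgradient inequality gives
\begin{equation}\label{eq:subgrad}
\E_t\lin{h_i,\tilde y_i-u}=\E_t\lin{\nabla f(q_i),\,q_i-(u+\zeta_i)}
\ge\E_tf(q_i)-\E_tf(u+\zeta_i),
\end{equation}
and $\E_tf(u+\zeta_i)=F(u)$. On the other hand, by~\eqref{eq:virtual},
\[
\frac1n\sum_{i<n}\lin{h_i,\tilde y_i-u}
=\lin{\bar h,x_t-u}-\frac\gamma n\sum_{l<i<n}\lin{h_i,h_l}
=\lin{\bar h,x_t-u}-\frac\beta2\norm{\bar h}^2+\frac{\gamma}{2n}\sum_{i<n}\norm{h_i}^2 .
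\]
Take expectations and use $\E_t\norm{h_i}^2\le\Gamma^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dilute}]
Choose $n$ disjoint sets of $i$ indices each, the first being $\{1,\dots,i\}$. Let $\Psi_j$ be the conditional expectation of $\Psi-\E\Psi$ given the variables in the $j$-th set. The $\Psi_j$ are independent and centered. By symmetry they have a common second moment $v$, and $\E\lin{\Psi,\Psi_j}=v$. Hence
\[
0\le\E\Bigl\lVert\Psi-\sum_{j=1}^n\Psi_j\Bigr\rVert^2=\E\norm\Psi^2-nv\le G^2-nv .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
Put $\Psi=\nabla f(m_i+\zeta_i)$ and $C_i=\E_t\lin{\Psi,\tilde y_i-m_i}$. Under $\E_t$, the vector $\Psi$ is a function of a sum of $n^2$ independent samples from $\D_b$. These are $\xi_0,\dots,\xi_{i-1}$ and the terms of $S_i$.

The worker's history before step $i$ determines $\tilde y_i$ and $\xi_0,\dots,\xi_{i-1}$, and it is independent of $S_i$. The conditional mean of $\Psi$ given this history is therefore $\E_t[\Psi\mid\xi_0,\dots,\xi_{i-1}]$. Since $\tilde y_i-m_i$ is centered, the Cauchy--Schwarz inequality and Lemma~\ref{lem:dilute} give
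\begin{equation}\label{eq:cov}
|C_i|=\bigl|\E_t\bigl\langle\E_t[\Psi\mid\xi_0,\dots,\xi_{i-1}]-\E_t\Psi,\ \tilde y_i-m_i\bigr\rangle\bigr|
\le G\sqrt{V_i/n}.
\end{equation}

The points $q_i$ and $m_i+\zeta_i$ differ by $\tilde y_i-m_i$. Monotonicity of $\partial f$ gives $\lin{\nabla f(q_i)-\Psi,\tilde y_i-m_i}\ge0$, and so $\E_t\lin{h_i,\tilde y_i-m_i}\ge C_i$. Consequently
\begin{equation}\label{eq:var}
V_{i+1}=V_i-2\gamma\,\E_t\lin{h_i,\tilde y_i-m_i}+\gamma^2\E_t\norm{h_i-\E_th_i}^2
\le V_i+2\gamma|C_i|+\gamma^2\Gamma^2 .
\end{equation}

We have $V_0=0$. Suppose $V_i\le9\gamma^2\Gamma^2i$ for some $i<n$. Then~\eqref{eq:cov} gives $|C_i|\le3\gamma\Gamma^2$, and~\eqref{eq:var} gives $V_{i+1}\le V_i+7\gamma^2\Gamma^2$. The first claim follows by induction. For the second, convexity gives
\[
\E_tf(q_i)\ge\E_tf(m_i+\zeta_i)+C_i\ge F(m_i)-3\gamma\Gamma^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:outer}]
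Let $a_t=\beta t/8$ and $A_t=\beta t(t+1)/16$. Then $A_t=A_{t-1}+a_t$ and $a_t^2\le\beta A_t/4$. Let $\bar g_t$ be the mean of all $g_i^k$ in round $t$. The server's updates read
\begin{equation}\label{eq:server}
A_tx_t=A_{t-1}p_{t-1}+a_tz_{t-1},\qquad z_t=z_{t-1}-a_t\bar g_t .
\end{equation}

Write $s^2=\sigma^2/(bK)$. The mean of the $\xi_i^k$ over the round is centered and has second moment at most $s^2/n$. Applying Jensen's inequality to the average of $\bar h$ over the workers, we get
\begin{equation}\label{eq:gbar}
\E_t\bar g_t=\E_t\bar h,\qquad \E_t\norm{\bar g_t}^2\le2\E_t\norm{\bar h}^2+2s^2/n .
\end{equation}

Let $\bar m_t=\frac1n\sum_{i<n}m_i$. By convexity, $F(\bar m_t)\le\Phi_t+\delta$. Since $y_i^k=\tilde y_i^k-\gamma\sum_{l<i}\xi_l^k$, we have
\[
p_t-\bar m_t=\frac1{Kn}\sum_{k}\sum_{i<n}(\tilde y_i^k-m_i)
-\frac\gamma n\sum_{i<n}\Bigl(\frac1K\sum_k\sum_{l<i}\xi_l^k\Bigr).
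\]
Jensen's inequality then gives
\begin{equation}\label{eq:p}
\E_t\norm{p_t-\bar m_t}^2\le2V+2\gamma^2ns^2 .
\end{equation}
Neither~\eqref{eq:gbar} nor~\eqref{eq:p} requires the paddings of different workers to be independent.

Add $A_{t-1}$ times~\eqref{eq:round} at $u=\bar m_{t-1}$ and $a_t$ times~\eqref{eq:round} at $u=x^\star$. For $t=1$ we have $A_0=0$, and all terms with this factor are omitted. Using~\eqref{eq:server},
\begin{align*}
&A_t\bigl(\Phi_t-F(x^\star)\bigr)-A_{t-1}\bigl(\Phi_{t-1}-F(x^\star)\bigr)\\
&\quad\le a_t\lin{\E_t\bar h,z_{t-1}-x^\star}+A_{t-1}\lin{\E_t\bar h,p_{t-1}-\bar m_{t-1}}
-\frac{\beta A_t}2\E_t\norm{\bar h}^2+A_t\Bigl(\frac{\gamma\Gamma^2}2+\delta\Bigr).
\end{align*}
By~\eqref{eq:server}, \eqref{eq:gbar} and $a_t^2\le\beta A_t/4$, the first term on the right is at most
\[
\frac12\norm{z_{t-1}-x^\star}^2-\frac12\E_t\norm{z_t-x^\star}^2
+\frac{\beta A_t}4\E_t\norm{\bar h}^2+\frac{A_t\gamma s^2}4 .
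\]
By Young's inequality, the second term is at most
\[
\frac{\beta A_t}4\E_t\norm{\bar h}^2+\frac{A_{t-1}}\beta\norm{p_{t-1}-\bar m_{t-1}}^2 .
\]
The terms containing $\E_t\norm{\bar h}^2$ cancel. Take expectations, insert~\eqref{eq:p}, and sum over $t$:
\[
A_R\,\E\bigl[\Phi_R-F(x^\star)\bigr]\le\frac{B^2}2
+\Bigl(\frac{\gamma\Gamma^2}2+\delta+\frac{2V}\beta+\frac94\gamma s^2\Bigr)\sum_{t=1}^RA_t .
\]
Here $A_R\ge\beta R^2/16$ and $\sum_tA_t=A_R(R+2)/3\le RA_R$.

Finally, $S_i$ is centered and independent of $y_i$, so $\E f(y_i)\le\E f(q_i)$. By convexity, $\E f(p_R)\le\E\Phi_R$.
\end{proof}

\section{Deferred Proof of the Lower Bounds}\label{app:lower}

We may assume $x_0=0$, and that the bound to be proved is positive.

\paragraph{The hard function.}
We combine Nemirovski's chain~\cite{nem} with a wall function in the spirit of~\cite{bjlls}. Fix an integer $N$ and a number $0<\lambda\le G$. Let $v_1,\dots,v_N$ be a uniformly random orthonormal family in $\R^d$, where $d\ge2N$. Set
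\[
r=\frac B{\sqrt N},\qquad \theta=\frac1{20N},\qquad \alpha=8\theta r .
\]
For $1\le j\le N+1$ define
\[
U_j(x)=\max\bigl\{\lin{u,x}:\ \norm u\le1,\ |\lin{u,v_i}|\le\theta\text{ for all }i<j\bigr\},
\]
and let $u_j(x)$ be the maximizer of least norm. Put
\[
f(x)=\lambda\max\bigl\{-r,\ U_{N+1}(x)-2r,\ \lin{v_1,x}-\alpha,\ \dots,\ \lin{v_N,x}-N\alpha\bigr\}.
\]
This function is convex and $\lambda$-Lipschitz. The point $x^\star=-r\sum_iv_i$ has norm $B$ and satisfies $U_{N+1}(x^\star)\le\theta Nr\le r$. It is therefore a minimizer, and $f^\star=-\lambda r$.

We choose $\nabla f(x)$ according to the first maximal entry in the list. It equals $0$, $\lambda u_{N+1}(x)$ or $\lambda v_i$. For $j\le N$, define $\nabla_j(x)$ by the same rule, but with $U_j,u_j$ in place of $U_{N+1},u_{N+1}$ and with the list cut off after $v_j$. The map $\nabla_j$ depends only on $v_1,\dots,v_j$.

Let $P_j$ be the projection onto the orthogonal complement of $v_1,\dots,v_{j-1}$. Call a point $x$ \emph{$j$-good} if $|\lin{v_i,x}|\le\theta\norm{P_jx}$ for all $i\ge j$.

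\begin{lemma}\label{lem:good}
If $j\le N$ and $x$ is $j$-good, then $\nabla f(x)=\nabla_j(x)$ and $f(x)-f^\star\ge\lambda r/2$.
\end{lemma}

\begin{proof}
In the problem defining $U_j$, the component $P_ju$ is constrained only through its norm. Hence $P_ju_j(x)$ is a nonnegative multiple of $P_jx$, and $U_j(x)\ge\norm{P_jx}$. Since $x$ is $j$-good, $u_j(x)$ also satisfies the constraints with $i\ge j$. It follows that $U_{N+1}(x)=U_j(x)$ and $u_{N+1}(x)=u_j(x)$.

Suppose the first maximal entry were $\lin{v_i,x}-i\alpha$ for some $i>j$. Comparing it with the wall entry gives $\theta\norm{P_jx}>\norm{P_jx}-2r$, so $\norm{P_jx}<4r$. Comparing it with the entry for $v_j$ then gives $\alpha<\lin{v_i-v_j,x}\le8\theta r$. This contradicts the definition of $\alpha$ and proves the first claim.

If $\norm{P_jx}\ge2r$, the wall gives $f(x)\ge0$. Otherwise the entry for $v_j$ gives
\[
f(x)\ge-\lambda(2\theta r+N\alpha)\ge-10\lambda N\theta r=-\lambda r/2 .\qedhere
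\]
\end{proof}

Suppose that, given $v_1,\dots,v_{j-1}$, a point $x$ is independent of $v_j,\dots,v_N$. Each of these vectors is then uniform on the unit sphere of a subspace of dimension at least $d/2$. The standard bound on spherical caps gives
\begin{equation}\label{eq:cap}
\Pr[x\text{ is not $j$-good}]\le2Ne^{-d\theta^2/4}.
\end{equation}

\paragraph{The modified run.}
For parts (a), (b) and (d), we assign a level $j<N$ to each call, and level $N$ to the output. In the \emph{modified run}, a call of level $j$ uses $\nabla_j$ in place of $\nabla f$. All randomness is shared with the true run.

Suppose that every query and the output of the modified run are good at their levels. By Lemma~\ref{lem:good} and induction over the calls, the two runs coincide, and the error is at least $\lambda r/2$. We will show that this happens with probability at least $1/2$. Averaging over the $v_i$ then yields a fixed instance with expected error at least $\lambda B/(4\sqrt N)$.

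\paragraph{Part (b).}
Take $\lambda=G$ and $N=T+1$, with no noise. The $j$-th call of each worker has level $j$. In the modified run, a point of level $j$ depends only on the seed and on $v_1,\dots,v_{j-1}$. For large $d$, apply~\eqref{eq:cap} and a union bound over the $KT+1$ points.

\paragraph{Part (a).}
Take $\lambda=\min\{G,\omega/\sqrt H\}$ and $N=\ell R+1$. Each call independently \emph{succeeds} with probability $1/H$ and then returns $H\nabla f(x)$. Otherwise it returns $0$. This oracle is unbiased, with variance at most $H\lambda^2\le\omega^2$.

A given worker has $\ell$ or more successes in a given round with probability at most $1/\ell!\le2^{1-\ell}$. So with probability at least $3/4$ this never happens. Condition on any such pattern of successes.

Give a call in round $t$ the level $(t-1)\ell+1+c$, where $c$ counts the same worker's earlier successes in that round. Every successful reply available to this call has a smaller level. Thus~\eqref{eq:cap} applies to all queries and to the output. For large $d$, the total probability that one of them is not good is at most $1/4$.

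\paragraph{Part (d).}
Take $N=R+1$, $\lambda=\min\{G,\sigma\theta/(3\sqrt H)\}$ and $\D=\mathcal N(0,\sigma^2I/d)$. All calls in round $j$ have level $j$. The output is covered by~\eqref{eq:cap}.

Fix a round $j$ and a worker in the modified run. Condition on the seed, the earlier rounds, and $v_1,\dots,v_{j-1}$. The remaining vectors are still uniformly distributed. Let $P$ be the joint law of these vectors and the worker's $H$ replies. Let $Q$ be the corresponding law when the replies are pure noise. Let $E$ be the event that some query of this worker is not $j$-good.

Under $Q$ the queries are independent of the remaining vectors, so $Q(E)\le2HNe^{-d\theta^2/4}$. Under $P$ each reply has conditional mean of norm at most $\lambda$. Its conditional likelihood ratio therefore has second moment at most $e^{d\lambda^2/\sigma^2}$ under $Q$. Hence
\[
\E_Q\bigl[(dP/dQ)^2\bigr]\le e^{Hd\lambda^2/\sigma^2}\le e^{d\theta^2/9}.
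\]
By the Cauchy--Schwarz inequality, $P(E)^2\le2HN\,e^{-d\theta^2(1/4-1/9)}$, which tends to zero as $d\to\infty$. A union bound over the workers and rounds finishes this case.

\paragraph{Part (c).}
Let $\lambda=\min\{G,\sigma/(2\sqrt{KT})\}$ and $f_\pm(x)=\lambda|\lin{e,x}\mp B|$ for a fixed unit vector $e$. Use the noise $\mathcal N(0,\sigma^2ee^\top)$. The two subgradients differ by at most $2\lambda$, so the Kullback--Leibler divergence between the two transcripts is at most $2KT\lambda^2/\sigma^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

The error on $f_+$ is at least $\lambda B$ when $\lin{e,\hat x}\le0$, and the error on $f_-$ is at least $\lambda B$ otherwise. So one of the two expected errors is at least $\lambda B/4$.\hfill$\Box$

\section{Deferred Proofs for Unknown and Dominated Noise}\label{app:ext}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
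If $n^\star<1$, use mini-batch SGD as in Corollary~\ref{cor:rate}. Assume from now on that $n^\star\ge1$.

\emph{A noise distribution that can be sampled.}
Spend the first $\lfloor R/2\rfloor-1\ge R/8$ rounds querying $x_0$. Let $\hat g$ be the mean of the replies, projected onto the ball of radius $G$ around the origin. Then $c=\hat g-\nabla f(x_0)$ satisfies
\[
\norm c\le2G,\qquad \E\norm c=O(\sigma/\sqrt{KT}).
\]
Condition on $\hat g$. Let $\Pi$ be the projection onto the ball of radius $B$ around $x_0$, and define
\[
\tilde f(x)=f(x)+\lin{c,x}+3G\norm{x-\Pi x}.
\]
This function is convex and $6G$-Lipschitz. Its first two terms together are $3G$-Lipschitz, so $\tilde f(\Pi x)\le\tilde f(x)$.

Two calls give an unbiased stochastic subgradient of $\tilde f$, namely $g(x)-g'(x_0)+\hat g$ plus a subgradient of the known last term. Let $\D'$ be the law of the difference of two independent replies at $x_0$. It is centered, it has second moment at most $2(\sigma+\omega)^2\le8\sigma^2$, and a sample costs two calls. The original noise laws at $x$ and at $x_0$ are within Wasserstein distance $2\omega$ of each other. Hence the new oracle satisfies Assumption~\ref{ass:noise} with $\D'$ and $2\omega$.

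\emph{Producing the paddings.}
Let
\[
H'=\lfloor H/4\rfloor,\qquad n=\lfloor\min\{n^\star,H',\sqrt K\}\rfloor,\qquad b=\lfloor H'/n\rfloor .
\]
Run Algorithm~\ref{alg} on $\tilde f$ during the last $\lceil R/2\rceil$ rounds, with $M=n^2$ and shared paddings. The local steps use $2nb\le H/2$ calls per round. With its other calls, each worker can draw $n$ samples from $\D'_b$.

Since $K\ge n^2$, we can assign a separate group of $n$ workers to each index $i<n$. That group draws the $n^2-i$ terms of $S_i$ for the next round, and each member sends its partial sum. The server then broadcasts the $n$ paddings. The one round not yet used produces the first set of paddings. A padding affects nothing before the step in which it is used, so it has the required independence.

\emph{The error.}
Output $\hat x=\Pi p$, where $p$ is the result of the algorithm. Then
\[
f(\hat x)-f^\star\le\tilde f(p)-\tilde f(x^\star)+2B\norm c .
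\]
Theorem~\ref{thm:main} does not require $x^\star$ to minimize $\tilde f$. So the expectation of the right side is bounded by~\eqref{eq:freen}, up to a constant. Compared with Corollary~\ref{cor:rate}, the restriction $n\le\sqrt K$ adds the term $O(GB/(K^{1/4}\sqrt R))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dom}]
Use the notation of Section~\ref{sec:proof}, with $\xi_i$ the whole noise, $h_i=\nabla f(q_i)$ and $\Gamma=G$. Apply~\eqref{eq:dom} to linear functions and to $\norm\cdot^2$. This shows that the $\xi_i^k$ are martingale differences with second moments at most $\sigma^2$.

Let $X_1,X_2,\dots$ be independent samples from $\D$, and let $F_j(x)=\E f(x-\gamma\sum_{l\le j}X_l)$. Thus $F=F_T$. Using~\eqref{eq:dom}, replace $\xi_{i-1},\dots,\xi_0$ by independent samples from $\D$, one at a time and in this order. This gives
\begin{equation}\label{eq:up}
\E_tf(u+\zeta_i)\le F(u)
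\end{equation}
for every $u$ determined before the round. Together with~\eqref{eq:subgrad}, this shows that~\eqref{eq:round} still holds.

Next let $\zeta=-\gamma\sum_{l\le T}X_l$. By convexity and exchangeability, for $i\le H$,
\[
F(x)-F_{T-i}(x)\le\E\Bigl\langle\nabla f(x+\zeta),-\gamma\!\!\sum_{T-i<l\le T}\!\!X_l\Bigr\rangle
=\frac iT\,\E\lin{\nabla f(x+\zeta),\zeta}\le\frac{\gamma G\sigma\sqrt T}{R}=:\delta .
\]
Since $\E_ty_i=m_i$, Jensen's inequality gives
\begin{equation}\label{eq:low}
\E_tf(q_i)=\E_tF_{T-i}(y_i)\ge F_{T-i}(m_i)\ge F(m_i)-\delta .
\end{equation}

Combining~\eqref{eq:subgrad} and~\eqref{eq:up} at $u=m_i$ with~\eqref{eq:low}, we get $\E_t\lin{h_i,\tilde y_i-m_i}\ge-\delta$. The identity in~\eqref{eq:var} then gives $V_i\le H(2\gamma\delta+\gamma^2G^2)$. Lemma~\ref{lem:outer} yields
\[
\E f(p_R)-F(x^\star)\le\frac{8B^2}{\gamma HR^2}
+R\Bigl(\frac52\gamma G^2+5\delta+\frac{3\gamma\sigma^2}K\Bigr).
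\]
Finally $F(x^\star)\le f^\star+\gamma G\sigma\sqrt T$, and so
\[
\E f(p_R)-f^\star\le\frac{8B^2}{\gamma TR}
+\gamma\Bigl(3RG^2+\frac{3R\sigma^2}K+6G\sigma\sqrt T\Bigr).
\]
Minimizing over $\gamma$ proves the theorem.
\end{proof}

\end{document}
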